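# Learning an Undirected Network from Any Interleaving of Independent Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a connected undirected graph can be recovered from the order in which anonymous agents are detected at its vertices, with no assumption on timing. The $N$ agents follow independent random walks. Their detections are merged in an arbitrary order, which may depend on the entire routes, future steps included. We give an estimator that does not know $N$ and that, with high probability, is correct for all merging orders at once after $\exp(O(N^2\log^8 2N))$ observations, where the constant depends on the number of sensors. We then show that the exponent 2 is optimal. For a fixed non-bipartite graph, stationary walks and any $\eta>0$, with probability tending to one as $N$ grows, the routes can be merged so that the first $\exp(N^{2-\eta})$ observations depend only on the vertex degrees.

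**Key words:** sensor networks, topology inference, interleaved Markov chains, clairvoyant scheduling

## 1 Introduction

In this paper we ask whether the topology of a sensor network can be learned without any model of when agents move. Each sensor reports that some agent has passed, and only the order of the reports is kept.

A small example shows the difficulty. Five sensors stand around a ring corridor in an unknown order, and a crowd walks at random along it. Suppose that a scheduler knows every route in advance and can delay anyone. With a large crowd, it can make the sensors report $1,2,3,4,5,1,2,\dots$ for a while, whatever their true order. If it could do so forever, topology inference would require a timing model.

Marinakis, Giguère and Dudek [1] introduced inference from order alone in order to avoid such models. They argued that, given a bound on the number of agents, the smallest graph consistent with an infinite record is correct. Their argument still relies on timing, since it waits for long stretches in which one agent shuttles along an edge while all the others stand still. They left open how the required number of observations depends on the density of agents.

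We remove all timing assumptions and, for a fixed undirected graph, determine the worst-case growth in the number $N$ of independent random walkers. There are two results.

- **No scheduler can hide the graph forever.** One estimator, which needs no bound on $N$, recovers it from every interleaving after $\exp(N^{2+o(1)})$ observations (Theorem 1).
- **A scheduler can hide it for almost that long.** For non-bipartite graphs and stationary walks, with high probability everything but the degrees can be concealed for $\exp(N^{2-o(1)})$ observations (Theorem 2).

In the example, the periodic pattern can therefore be kept up for $\exp(N^{2+o(1)})$ reports and no longer.

## 2 Background

Early methods for topology inference use transit times [2] [3]. Work on interleaved Markov chains typically assumes that a stochastic switch selects the next source, as in Batu, Guha and Kannan [4]. Seroussi, Szpankowski and Weinberger [5] treat finite-memory switches and disjoint alphabets. Martin, Pryer and Zanetti [6] estimate a transition matrix from anonymous walkers that move in synchrony. These guarantees do not cover a schedule chosen after seeing the routes.

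Our estimator uses the classical formula for the covariance of visit counts [7]. Pemmasani [8] studies what the full occupation law of a single chain determines. The difficulty here is that the scheduler decides which pieces of the routes are counted together, so it can make their fluctuations cancel.

Schedulers that see the future appear in the clairvoyant demon problem [9] and in the compatible sequences of Gács [10], where the aim is to avoid collisions. The earlier idea closest to our upper bound is the nondifferentiability of level curves of the Brownian sheet, due to Dalang and Mountford [11]. Our Lemma 1 is an entropy form of a known local repetition argument; see [12].

We use standard concentration and chaining tools [13]. The lower bound also uses Mendelson's small-ball method [14] and the method of conditional probabilities [15].

## 3 Problem Definition

Let $P$ be an irreducible reversible transition matrix on $V=\{1,\dots,n\}$, $n\ge2$, with stationary law $\pi$. The main case is simple random walk on a connected undirected graph. The *routes* $(X^i_a)_{a\ge1}$, $1\le i\le N$, are independent $P$-chains with arbitrary initial laws.

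A *schedule* is any sequence of agent labels. Each time an agent is named, the next vertex of its route is appended to the observations $o_1,o_2,\dots$. We call the result an *interleaving*. The learner sees neither the schedule nor $N$.

Constants may depend on $P$. Let $e_v$ be the unit vector of vertex $v$, and for real $t$ put
$$x^i_a=e_{X^i_a}-\pi,\qquad S_i(t)=\sum_{1\le a\le t}x^i_a .$$
These vectors lie in the space $H\subset\mathbb R^V$ of vectors with coordinate sum zero. We need three standard facts about a fixed $f\in\mathbb R^V$.

First, if $(I-P)h=f-(f\cdot\pi)\mathbf 1$, then $f\cdot x^i_a$ is a bounded martingale difference plus $h(X^i_a)-h(X^i_{a+1})$. For finitely supported deterministic weights with $w_{i,0}=0$, Azuma's inequality therefore gives, with probability at least $1-e^{-y}$,
$$\sum_{i,a}w_{i,a}\,f\cdot x^i_a\le C\|w\|_2\sqrt y+C\sum_{i,a}|w_{i,a}-w_{i,a-1}|.\tag{1}$$

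Second, let $\Gamma=\lim_{t\to\infty}\operatorname{Cov}(S_i(t))/t$. For every initial law and every integer $\ell\ge0$,
$$\mathbb E\,e^{\mathrm i\lambda f\cdot S_i(\ell)}=e^{-\lambda^2\ell f^{\mathsf T}\Gamma f/2}+O(|\lambda|+|\lambda|^3\ell).\tag{2}$$
Indeed, $P\operatorname{diag}(e^{\mathrm i\lambda(f-f\cdot\pi)})$ is a contraction in the maximum norm, and it has an eigenvalue $e^{-\lambda^2f^{\mathsf T}\Gamma f/2}+O(|\lambda|^3)$ with eigenvector $\mathbf 1+O(|\lambda|)$.

Third, let $\Pi=\operatorname{diag}\pi$. For reversible $P$ the covariance formula [7] reads $\Gamma=2\Pi(I-P+\mathbf 1\pi^{\mathsf T})^{-1}-\Pi-\pi\pi^{\mathsf T}$. Hence
$$P=I+\mathbf 1\pi^{\mathsf T}-2(\Gamma+\Pi+\pi\pi^{\mathsf T})^{-1}\Pi .\tag{3}$$

## 4 Algorithm Formulation

### 4.1 A Median over Window Lengths

To distort the fluctuations of counts in windows of a given length, the scheduler must vary the relative speeds of the agents. We will see that it can do this at only a bounded number of scales. We therefore measure at many scales and take a median.

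1. Discard fewer than half of the observations, from the end, so that their number is $T=2^J$. Let $\hat\pi$ be the vector of empirical frequencies.
2. Let $f$ range over the indicators of sets of one or two vertices. For each integer $j\in[J/4,J/2]$, cut the record into windows $W$ of length $L=2^j$. Let $A_j(f)$ be the average over these windows of
$$\cos\Big(L^{-1/2}\sum_{s\in W}\big(f(o_s)-f\cdot\hat\pi\big)\Big).$$
3. Define the symmetric matrix $\hat\Gamma$ by $f^{\mathsf T}\hat\Gamma f=-2\log\operatorname{median}_jA_j(f)$.
4. Substitute $\hat\pi$ and $\hat\Gamma$ in (3) to obtain $\hat P$. Report the edges $uv$ with $\hat P(u,v)>1/(2n)$.

If a step is undefined, the output is arbitrary.

### 4.2 Every Schedule is Steady at Most Scales

Fix a schedule. Let $p_a(s)$ be the probability vector of the agents' shares of the dyadic interval of length $2^a$ containing position $s$. Let $\delta_a$ be the average of $\|p_a(s)-p_{a+1}(s)\|_1$ over $s\le T$.

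**Lemma 1** *Every schedule satisfies $\sum_{a<J}\delta_a^2\le2\log N$.*

*Proof.* Let $E_a\in[0,\log N]$ be the average entropy of $p_a(s)$. Then $E_{a+1}-E_a$ is the average relative entropy of $p_a(s)$ with respect to $p_{a+1}(s)$. By Pinsker's inequality this is at least $\delta_a^2/2$. Now sum over $a$. ∎

Given $\beta$ and $K$, we call a schedule *steady at $j$* if $\delta_a\le\beta$ for $j\le a<j+K$.

### 4.3 Correctness of the Estimator

**Lemma 2** *Let $0<\varepsilon<1/2$, $\Lambda=\log(2N/\varepsilon)$ and $\log T\ge C\Lambda$. There are $\beta\ge c\varepsilon^4/(N\Lambda^3)$ and $K\le C\Lambda$ such that, with probability at least $1-\exp(-T^{0.3})$,*
$$\big|A_j(f)-e^{-f^{\mathsf T}\Gamma f/2}\big|\le C\varepsilon$$
*for all $f$ and $j$ in step 2 and all schedules steady at $j$.*

*Proof.* By (1), we may assume that $|S_i(t)|\le T^{2/3}$ for all $i$ and all $t\le T$. Replacing $\hat\pi$ by $\pi$ then changes $A_j(f)$ by $O(NT^{-1/12})=O(\varepsilon)$.

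By adding idle agents, we may assume that $N$ is a power of two. Take $\beta$ to be a power of two within a factor 2 of $c\varepsilon^4/(N\Lambda^3)$. Fix $f$ and $j$, and put $L=2^j$ and $Q=T/L$. Let $t(s)\in\mathbb N^N$ count the steps of each agent among the first $s$ observations.

*Approximating the schedule.* Put $q_k=2^k\beta L/N$, and let $k_0\le0$ satisfy $q_{k_0}=1$. For $k_0\le k\le K$ we define $z^k(m)$, $0\le m\le Q$, as follows. Record $t$ at the multiples of $2^{\max(k,0)}L$, and round its coordinates down to multiples of $q_k$. Then interpolate linearly, evaluate at $mL$, and round down to integers. Each $z^k$ is nondecreasing, and $z^{k_0}(m)=t(mL)$.

On a dyadic interval of length $2^{a+1}$, the linear interpolants of $t$ at spacings $2^a$ and $2^{a+1}$ differ by at most $2^a\|p_a-p_{a+1}\|_1$. So for a steady schedule
$$\frac1Q\sum_m\|z^k(m)-t(mL)\|_1\le3\beta2^kL.\tag{4}$$

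The sequence $z^k$ is specified by $NQ2^{-\max(k,0)}$ nonnegative integer increments with sum at most $T/q_k$. It therefore has at most $e^{QH_k}$ possible values, where
$$H_k=CN2^{-k}\log(1/\beta)\quad(k\ge0),\qquad H_k=CN\log(2^{-k}/\beta)\quad(k<0).$$
Let $K$ be the least positive integer with $H_K\le\varepsilon^2/16$.

*Comparing approximations.* Write
$$Y_m(z)=\sum_i f\cdot\big(S_i(z_i(m))-S_i(z_i(m-1))\big).$$
Fix a pair $z^k,z^{k+1}$ arising from a steady schedule, and fix $Q$ signs. The sum $\sum_m\pm(Y_m(z^k)-Y_m(z^{k+1}))$ has the form (1), with weights bounded by 2 and of total variation $O(NQ)$. A weight $w_{i,a}$ vanishes unless $a$ lies between $z^k_i(m)$ and $z^{k+1}_i(m)$ for some $m$. By (4), at most $9\beta2^kLQ$ weights are nonzero.

A union bound over pairs and signs shows that, except with probability $e^{-Q}$, all such pairs satisfy
$$\frac1{Q\sqrt L}\sum_m|Y_m(z^k)-Y_m(z^{k+1})|\le C\sqrt{\beta2^k(H_k+1)}+\frac{CN}{\sqrt L}.$$
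Summed over $k_0\le k<K$, the right side is
$$O\Big(K\sqrt{\beta N\log(1/\beta)}+\sqrt{\beta2^K}+JN/\sqrt L\Big)=O(\varepsilon).$$
Since the cosine is Lipschitz, it remains to study the average of $\cos(Y_m(z^K)/\sqrt L)$.

*The coarsest approximation.* Fix a possible value $z$ of $z^K$, and put $\ell_m=\|z(m)-z(m-1)\|_1$. Condition on the routes up to $z(m-1)$. By independence and (2), the conditional mean of $\cos(Y_m(z)/\sqrt L)$ is
$$e^{-\ell_mf^{\mathsf T}\Gamma f/(2L)}+O(NL^{-1/2}+\ell_mL^{-3/2}).$$
By (4), the average of $|\ell_m/L-1|$ is $O(\beta2^K)=O(\varepsilon)$. So these conditional means average to $e^{-f^{\mathsf T}\Gamma f/2}+O(\varepsilon)$.

By Azuma's inequality, the average of the cosines differs from the average of their conditional means by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2Q/8}$. There are at most $e^{\varepsilon^2Q/16}$ choices of $z$. As $Q\ge\sqrt T$, all the failure probabilities together are below the stated bound. ∎

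The two lemmas give our first main result.

**Theorem 1** *Let $P$ be irreducible and reversible, let the $N$ routes be independent, and let $0<\varepsilon<1/2$. Suppose that*
$$\log T\ge C(P)\,N^2\varepsilon^{-8}\log^8(2N/\varepsilon).$$
*Then, with probability at least $1-\exp(-T^{1/4})$, every interleaving of length $T$ gives $\max_{u,v}|\hat P(u,v)-P(u,v)|\le\varepsilon$.*

*For simple random walk on a connected undirected graph, the graph is recovered exactly, with the same probability, once $\log T\ge C(n)N^2\log^8(2N)$. Almost surely there is a time after which the output is correct for all interleavings.*

*Proof.* By Lemma 1, a schedule fails to be steady for at most $2K\beta^{-2}\log N=O(N^2\Lambda^8\varepsilon^{-8})$ values of $j$. It is thus steady for more than half of those used in step 2. Lemma 2 and its proof show that $\hat\Gamma$ and $\hat\pi$ have error $O(\varepsilon)$. Formula (3) is smooth near $(\Gamma,\pi)$, so the first claim follows after rescaling $\varepsilon$.

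For graphs, take $\varepsilon=1/(3n)$ and note that there are finitely many graphs on $V$. The last claim follows from the Borel–Cantelli lemma. ∎

## 5 How Long the Graph Can Be Hidden

In this section $P$ is also aperiodic and the routes are stationary. We fix $0<\eta<1$, allow constants to depend on it, and let $N\to\infty$. Put
$$T=\exp(N^{2-\eta}),\qquad\rho=\lfloor N^{\eta/33}\rfloor,\qquad M=N/\rho^{16}.$$
Then $\rho^{33}\le N$ and $\log T\le M^2/\rho$. A *scale* is a number $L=\rho^j$ with $j\ge1$. A quantity is *negligible* if it is $O(e^{-N^c})$ for a fixed $c>0$.

The main task is to construct *clocks* $t_i(s)$, equal to $s/2$ for $s\le2$, such that
$$\tfrac14\le t_i'\le\tfrac34,\qquad\max_{s\in\mathbb N,\ s\le T}\Big|\sum_iS_i(t_i(s))\Big|=o(N).\tag{5}$$
We work from coarse scales to fine ones. At each scale, a few agents are moved ahead or held back to cancel the fluctuation left by the previous scale. This changes speeds by about $1/M$. We make these changes add up in squares, so that nearly $M^2$ scales can be treated.

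### 5.1 Regularity of the Routes

Let $\psi$ be a finitely supported sequence in $H$ with $\|\psi\|_2=1$. The sum $\sum_a\psi_a\cdot x^i_a$ has mean zero. Its variance is bounded below, as one sees by expanding in eigenfunctions of $P$ and using that the matrix $(\lambda^{|a-b|})_{a,b}$ is at least $\frac{1-|\lambda|}{1+|\lambda|}I$. Its fourth moment is bounded, by Azuma's inequality for its Doob martingale and geometric mixing. The Paley–Zygmund inequality, applied to its positive part, gives constants $\kappa,p>0$ with
$$\Pr\Big(\sum_a\psi_a\cdot x^i_a\ge2\kappa\Big)\ge4p.\tag{6}$$

For a scale $L$, define
$$r_{i,k}=(\rho L)^{-1}\max\big\{|S_i(t)-S_i(k\rho L)|^2:\ |t-k\rho L|\le20\rho L\big\}.$$

**Lemma 3** *With probability $1-o(1)$ the following hold for all agents and scales, within the first $T^2$ steps of the routes.*

*(a) Any $m$ consecutive values $r_{i,k}$ sum to $O(m+\log T)$.*

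*(b) Let $\psi$ be any unit sequence in $H$, supported on $NL$ consecutive integers, with increments at most $NL^{-3/2}$. In any run of at least $N^{12}L$ consecutive integers $y$, a fraction at least $p$ satisfy $\sum_a\psi_a\cdot x^i_{a+y}\ge\kappa$.*

*Proof.* The decomposition behind (1) and the maximal form of Azuma's inequality give $\mathbb E\,e^{cr_{i,k}}\le2$, even conditionally on the route before the interval defining $r_{i,k}$. Split the indices modulo 41, and apply Chernoff's bound and a union bound. This proves (a). We may likewise assume that $|S_i(t)-S_i(t')|\le N\sqrt{|t-t'|}$ at integer times.

For (b), translate the support to $[1,NL]$ and cut it into $O(N^9)$ blocks of length $\ell=\max(1,\lfloor L/N^8\rfloor)$. Suppose that two sequences agree to within $N^{-12}L^{-1/2}$ at the first point of every block. By summation by parts, their sums differ on each block by at most
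$$\big(N^{-12}L^{-1/2}+2(\ell-1)NL^{-3/2}\big)N\sqrt\ell .$$
The total difference is $O(1/N)$, for every $y$. As $|\psi_a|\le N^2L^{-1/2}$, it suffices to treat $\exp(O(N^9\log N))$ representatives, with threshold $2\kappa$.

Fix a representative and a residue class of $y$ modulo $2NL$. By mixing and (6), each successive trial succeeds with conditional probability at least $2p$. There are $\Omega(N^{11})$ trials, so fewer than a fraction $p$ succeed with probability $e^{-\Omega(N^{11})}$. A union bound completes the proof. ∎

We call such routes *regular*.

### 5.2 A Randomized Construction

The *$(u,v)$-grid* has points $s_0=u$ and $s_{k+1}=s_k+\min(s_k,v)$. Its cell $k$ is $[s_k,s_{k+1}]$. All bump functions below are smooth and take values in $[0,1]$. On a cell of length $\ell$, their first two derivatives are $O(1/\ell)$ and $O(1/\ell^2)$.

**Dithers.** These random perturbations keep unusual stretches of different routes from lining up. On the $(\rho L,N^2L)$-grid, for $b\ge1$, let $\alpha_b$ equal 1 on cells $b,\dots,b+7$ and vanish outside cells $b-1,\dots,b+8$. With independent uniform $u_{i,b}\in[0,1]$, drawn afresh for each scale, the dither of scale $L$ is
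$$D_{i,L}(s)=L\sum_{q=0}^7\sin\Big(2\pi\sum_{b\equiv q\ (\mathrm{mod}\ 8)}u_{i,b}\alpha_b(s)\Big),$$
where $2\pi$ has its usual numerical meaning.

For $s\ge2^8\rho L$, this has the law of $L\xi$, where $\xi$ is a sum of eight sines of independent uniform angles. Each sine has characteristic function $O(|\omega|^{-1/2})$, so $\xi$ has a symmetric $C^2$ density.

Let $\varphi_L$ be the density of $\sum_{L'\le L}L'\xi_{L'}$, summed over scales with independent copies of $\xi$. It is supported in $[-9L,9L]$, and $|\varphi_L^{(a)}|=O(L^{-1-a})$ for $a\le2$. Put $S_i^L=S_i*\varphi_L$. Then
$$\mathbb E\,S_i^L(t+\rho L\xi)=S_i^{\rho L}(t).\tag{7}$$
We measure $H$-valued functions in the Hilbert norm
$$\|F\|_{L,I}^2=\int_I\big(|F|^2+L^2|F'|^2+L^4|F''|^2\big)\,ds .$$

**Patches.** Let $L=\rho^j$ and $T_j=2^{10j}T$. An *$L$-cell* is a cell of the $(\rho L,ML)$-grid. The union $I_b$ of the $L$-cells $b-2,\dots,b+3$ is a *patch* if it lies in $[\rho^3L,\infty)$ and meets $[0,T_j]$.

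Let $\chi_b$ be supported in $I_b$ and equal 1 on cells $b-1,\dots,b+2$. Let $(\zeta_b)$ be a partition of unity with $\zeta_b$ supported on cells $b$ and $b+1$. The sum $\zeta$ of the $\zeta_b$ over patches equals 1 on $[16\rho^3L,T_j]$.

**Rounds.** Start with $t_i(s)=s/2$. There is one round for each scale $L=\rho^j$ with $\rho L\le T_j$, taken in decreasing order. There are $O(\log T)$ rounds, and all times involved are below $T^2$. Round $L$ has two steps.

1. Add $D_{i,\rho L}$ to each clock. Put $\tilde F_L=\sum_iS_i^L(t_i)$.
2. Visit the patches in six batches, according to $b$ modulo 6. At patch $I_b$, add the *shift* $\sigma_iL\chi_b$ to $t_i$, where $\sigma_i\in\{-1,0,1\}$ is chosen as below.

Let $F_L=\sum_iS_i^L(t_i)$ at the end of the round. The first round has no patches, so it needs no $F_{\rho L}$. After the last round, add $D_{i,\rho}$.

**Choosing the shifts.** Put $L^*=\rho^hL$, where the constant $h$ satisfies $\rho^h\ge N^{12}$. From the viewpoint of scale $L$, dithers of scale above $L^*$ and shifts of scale at least $L^*$ are *old*. The other perturbations made so far are *recent*. The *old clock* is $s/2$ plus the old perturbations.

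At a patch $I=I_b$, let $\frac12+d_i$ be the speed of the old clock at the left end of $I$. Call agent $i$ *frozen* if $|d_i|>1/10$. Using the current clocks, put
$$g_i^\sigma=S_i^L(t_i+\sigma L\chi_b)-S_i^L(t_i).$$
Consider laws for independent signs $\sigma_i$ under which frozen agents have $\sigma_i=0$ and
$$\Pr(\sigma_i\ne0)\le1/\rho,\qquad\mathbb E\sum_i\sigma_id_i=0.\tag{8}$$
Choose a law minimizing $\|\zeta_bF_{\rho L}+\sum_i\mathbb E g_i^{\sigma_i}\|_{L,I}$, breaking ties by the least Euclidean norm of its probabilities. Sample from it, conditioned on
$$\Big|\sum_i\sigma_id_i\Big|\le\rho,\qquad\#\{i:\sigma_i\ne0\}\le2N/\rho.\tag{9}$$

The event (9) has probability at least $N^{-1/2}$. For its first part, use Chebyshev's inequality if the standard deviation is at most $\rho/2$, and the Berry–Esseen theorem otherwise. Its second part fails with negligible probability.

The construction is a function of the routes and of independent *seeds*. There is one seed $(u_{i,b})_i$ for each dither bump, and one for each patch.

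### 5.3 The Speeds Stay Bounded

**Lemma 4** *For all values of the seeds, $|t_i'-\frac12|\le\frac1{10}+o(1)$ throughout the construction. During round $L$ we have $|t_i''|=O(1/(\rho^2L))$. At each patch, only $o(N)$ agents are frozen.*

*Proof.* A dither of scale $L$ vanishes for $s\le\rho L$ and has slope $O(L/s+N^{-2})$. So all dithers together have total absolute slope $O(1/\rho)$ at any point. A shift has slope $O(L/s+1/M)=O(1/\rho)$. Both kinds have second derivative $O(1/(\rho^2L))$, and summing over coarser scales gives the bound on $t_i''$.

On a patch, the speed of the old clock varies by $O(ML/L^*)=O(1/M)$, and only $O(1)$ recent perturbations are present. Hence $t_i'(s)-\frac12=d_i+O(1/\rho)$ there. The error is $O(1/M)$ if $s\ge ML^*$. Since frozen agents are not shifted, the bound on the speeds follows.

Now fix $s$ and consider $\Phi=\sum_i(t_i'(s)-\frac12)^2$. Dithers change $\Phi$ by $O(N/\rho)$ in total. So do the shifts at the $O(1)$ scales with $\rho^3L\le s<ML^*$. By (9), any other patch containing $s$ changes $\Phi$ by
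$$O\Big(\frac1M\Big(\rho+\frac NM\Big)+\frac N{M^2}\Big)=O(N/M^2).$$
There are $O(\log T)=O(M^2/\rho)$ such patches. Thus $\Phi=O(N/\rho)$ at all times, which proves the last claim. ∎

Call a clock *admissible* on $I$ at scale $L$ if $\frac14\le t'\le\frac34$ and $|t''|\le1/(\rho L)$ there. By Lemma 4, the old clock plus any choice of the recent perturbations is admissible.

### 5.4 The Effect of One Shift

Fix a patch $I=I_b$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|_{L,I}$. Let $\mathcal G$ be the set of $C^2$ functions $G$ supported on cells $b$ and $b+1$ with $\|G\|_{\rho L,I}\le1$. Define
$$\mathcal U=\{U:\ \|U\|_{L,I}\le1,\ \langle U,G\rangle\ge\rho^{-7/4}\text{ for some }G\in\mathcal G\}.$$

**Lemma 5** *Fix an admissible clock $t$, a sign $\sigma=\pm1$ and $U\in\mathcal U$. There is a sequence $\psi$ in $H$, not depending on the route, with*
$$\langle U,g_i^\sigma\rangle=\sum_a\psi_a\cdot x_a^i,\qquad\|\psi\|_2\ge cL\rho^{-7/4}.$$
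*The normalized sequence meets the conditions of Lemma 3(b).*

*Proof.* Write $g_i^\sigma=\mathcal Kx^i$, where $\mathcal K$ is linear, and let $\psi=\mathcal K^*U$. Its support has length $O(ML)$. Its increments are $O(L^{-1/2})$, because $\|\varphi_L(\tau(\cdot)-a)\|_{L,I}=O(L^{-1/2})$ for any admissible clock $\tau$ and real $a$. It remains to bound $\|\psi\|_2$ from below.

Take $G$ as in the definition of $\mathcal U$. Put $\tilde t=t+\sigma L/2$ and $w=G\circ\tilde t^{-1}$, extended by zero. Then $\|w^{(a)}\|_2=O((\rho L)^{-a})$ for $a\le2$. The sequence $\mathbf w=(w(a))_{a\in\mathbb Z}$ therefore has bounded $\ell^2$ norm.

Let $W(y)$ be the average of $w$ over the $L$ integers in $(y-L/2,y+L/2]$. Comparing this sum with an integral, and using the midpoint rule, gives
$$\|W-w\|_2=O(\|w'\|_2+L^2\|w''\|_2)=O(\rho^{-2}).$$
Since $\chi_b=1$ on a wide neighborhood of the support of $G$,
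$$\sigma L^{-1}\mathcal K\mathbf w-G=\big[(W-w)*\varphi_L+(w*\varphi_L-w)\big]\circ\tilde t .$$

The first term in brackets has $\|\cdot\|_{L,\mathbb R}$-norm $O(\rho^{-2})$, by Young's inequality. The second has norm $O(L^2\|w''\|_2)=O(\rho^{-2})$, by Taylor's formula and the symmetry of $\varphi_L$. Composition with $\tilde t$ changes these norms by a bounded factor. Thus
$$|\psi\cdot\mathbf w|=|\langle U,\mathcal K\mathbf w\rangle|\ge L\big(\rho^{-7/4}-O(\rho^{-2})\big),$$
and Cauchy–Schwarz finishes the proof. ∎

### 5.5 Satisfying All Requirements at Once

We impose three families of requirements, the first two in every round $L=\rho^j$.

- **(R1)** For each $L$-cell $I\subset[0,T_j]$: $\ \|\tilde F_L-\zeta F_{\rho L}\|_{L,I}\le NL\rho^{-6}$.
- **(R2)** For each patch $I=I_b$: if $\|\zeta_bF_{\rho L}\|_{\rho L,I}\le NL\rho^{-7/2}$, then $\|\zeta_bF_{\rho L}+\sum_ig_i^{\sigma_i}\|_{L,I}\le2NL\rho^{-21/4}$.
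- **(R3)** For each integer $s\le T$, the final clocks satisfy $|\sum_iS_i(t_i(s))-\mathbf 1_{s\ge\rho^4}F_\rho(s)|\le N/\rho$. Here we set $I=\{s\}$ and $L=1$.

**Lemma 6** *With probability $1-o(1)$, the routes are such that each requirement fails with uniformly negligible probability, given any values of its old seeds.*

*Proof.* Call a requirement *late* if $I\subset[2^8\rho L^*,\infty)$, and *early* otherwise. For a late requirement, we fix regular routes and the old seeds.

An early requirement depends only on the construction in $[0,\rho^2L^*]$, where the old perturbations vanish. In this case we leave the routes random as well, and bound the probability that they are regular and the requirement fails. This suffices by Markov's inequality, since there are only $N^{O(1)}$ early requirements.

In both cases, the remaining dither variables and routes of different agents are independent. In the late case, $I$ meets at most two cells of the dither of scale $L^*$, so five of its eight angles are constant on $I$. They translate each clock by a random amount with density $O(1/L^*)$, supported in $[-5L^*,5L^*]$ and at least $c/L^*$ on $[-L^*,L^*]$.

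We will use the following inequality of Pinelis [16]. Independent centered vectors in a Hilbert space with $\|Z_i\|\le b_i$ satisfy
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge y\Big)\le2\exp\Big(-y^2\Big/2\sum_ib_i^2\Big).\tag{10}$$

*Step 1: the size of the summands.* Given the dithers, the clock of agent $i$ on $I$ at the start of round $L$ is one of $O(1)$ candidates, one for each choice of signs of the recent shifts. Let $R_i$ be the sum, over the candidates $t$, of all $r_{i,k}$ with $|k\rho L-t(\min I)|\le7ML$. The $R_i$ are independent.

We have $\mathbb ER_i=O(M)$. In the early case this holds because $\mathbb Er_{i,k}=O(1)$. In the late case, the translation includes each $r_{i,k}$ with probability $O(ML/L^*)$, and the reachable $r_{i,k}$ sum to $O(L^*/L)$ by Lemma 3(a).

For regular routes, $R_i=O(M^2/\rho)$. Chernoff's bound, applied after truncation at this level, gives $\sum_iR_i=O(NM)$ except with negligible probability.

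Any two clocks $t,\tau$ that agent $i$ can have during the round lie within $9\rho L$ of its starting candidate. The bounds on $\varphi_L$ then give
$$\|S_i^L(t)-S_i^L(\tau)\|_{L,I}=O(\rho L\sqrt{R_i}).\tag{11}$$
The sum over $i$ of the squares of these bounds is $O((NL\rho^{-7})^2)$.

*Step 2: (R1) and (R3).* If $\zeta=1$ on $I$, condition on the start of the round. By (7), $\tilde F_L-F_{\rho L}$ is a sum of independent centered terms, so (10) and (11) give (R1).

Otherwise $I\subset[0,16\rho^3L]$. The requirement is then early, and no earlier shift has acted on $I$. By stationarity, $\tilde F_L-\zeta F_{\rho L}$ is a sum of independent centered terms whose norms are sub-Gaussian at scale $\rho^3L$. Truncation at $\rho^4L$ and (10) bound it by $\rho^5\sqrt N L\le NL\rho^{-6}$, except with negligible probability.

For (R3) with $s\ge\rho^4$, condition on everything before the last dither. The sum has mean $F_\rho(s)$, and its independent terms vary by $O(\rho)$. For $s<\rho^4$, the requirement is early and the terms are independent, centered and $O(\rho^4)$. In both cases (10) applies.

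*Step 3: many agents can push in each direction.* Let $I$ be a patch. Put $\epsilon_i=1$ if $d_i\ge0$, and $\epsilon_i=-1$ otherwise. Fix one choice of $\pm$, and let $\bar g_i$ be $g_i^{\pm\epsilon_i}$ computed with all recent shifts deleted. The $\bar g_i$ are independent. Put $\theta=L\rho^{-2}$. We claim that
$$\Pr(\langle U,\bar g_i\rangle\ge2\theta)\ge p'\qquad\text{for all }U\in\mathcal U,$$
where $p'>0$ is a constant.

In the early case, this follows from Lemma 5 and (6). In the late case, fix the other dither angles. Translating the clock by an integer translates the sequence $\psi$ of Lemma 5 by that integer. Apply Lemma 3(b) for each fractional part of the random translation, and use the lower bound on its density.

Let $\omega$ be the $1/\theta$-Lipschitz function equal to 0 below $\theta$ and to 1 above $2\theta$. By symmetrization, the contraction principle and (11),
$$\mathbb E\sup_{U\in\mathcal U}\Big|\sum_i\big(\omega(\langle U,\bar g_i\rangle)-\mathbb E\,\omega(\langle U,\bar g_i\rangle)\big)\Big|\le\frac C\theta\Big(\sum_i\mathbb E\|\bar g_i\|_{L,I}^2\Big)^{1/2}=O(N\rho^{-5}).$$
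By the bounded differences inequality, the supremum is at most $p'N/2$ except with probability $e^{-cN}$.

By (9), only $O(N/\rho)$ agents have had a recent shift on $I$. By Lemma 4, only $o(N)$ are frozen. So for every $U\in\mathcal U$ there are sets $B^+$ and $B^-$, each of at least $p'N/4$ unfrozen agents, with
$$\langle U,g_i^{\pm\epsilon_i}\rangle\ge\theta\qquad(i\in B^\pm).$$

*Step 4: (R2).* Let $\mathcal Z$ be the set of vectors $\sum_i\mathbb Eg_i^{\sigma_i}$ allowed by (8), with frozen agents unshifted. It is compact and convex, and it contains 0.

Given $U\in\mathcal U$, choose $\gamma^\pm\in[0,1]$, with maximum 1, such that $\gamma^+\sum_{B^+}|d_i|=\gamma^-\sum_{B^-}|d_i|$. Give the sign $\pm\epsilon_i$ probability $\gamma^\pm/(2\rho)$ for $i\in B^\pm$, and put the remaining mass on 0. This law satisfies (8). Hence
$$\max_{Z\in\mathcal Z}\langle U,Z\rangle\ge cNL\rho^{-3}\ge A:=NL\rho^{-7/2}.$$

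Under the hypothesis of (R2), $-\zeta_bF_{\rho L}=AG$ for some $G\in\mathcal G$. By duality,
$$\operatorname{dist}(AG,\mathcal Z)=\max_{\|U\|_{L,I}\le1}\Big(A\langle U,G\rangle-\max_{Z\in\mathcal Z}\langle U,Z\rangle\Big).$$
The expression in parentheses is at most 0 for $U\in\mathcal U$, and at most $A\rho^{-7/4}$ otherwise. The minimizing law thus has error at most $NL\rho^{-21/4}$.

By (10) and (11), sampling adds at most $NL\rho^{-6}$, except with negligible probability. Conditioning on (9) multiplies that probability by at most $\sqrt N$. ∎

There are far too many requirements for a union bound, so we use their locality.

**Lemma 7** *With probability $1-o(1)$, there are clocks satisfying (5).*

*Proof.* Fix routes as in Lemma 6. The choice at a patch reads only its own seed and the history of the clocks on that patch. Tracing back through the six batches at each of the $O(1)$ recent scales, a requirement depends on $O(1)$ recent seeds. Conversely, each seed is one of these for at most $Q=N^{O(1)}$ requirements.

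Fix the seeds one at a time, in the order of the construction. Once the old seeds of a requirement are fixed, its conditional failure probability is negligible. From then on it changes only at its $O(1)$ recent seeds.

By Markov's inequality, each seed has a value that increases none of the at most $Q$ probabilities concerned by a factor greater than $2Q$. Choose such values. At the end every failure probability is below 1, and hence equals 0. So all the requirements hold.

We claim that $\|F_L\|_{L,I}\le NL\rho^{-5}$ on every $L$-cell $I\subset[0,T_j]$. We use downward induction on $j$. Each patch is covered by $O(1)$ of the $\rho L$-cells in $[0,T_{j+1}]$. The inductive hypothesis therefore gives
$$\|\zeta_bF_{\rho L}\|_{\rho L,I_b}=O(NL\rho^{-4}),$$
so (R2) applies. Now
$$F_L=(\tilde F_L-\zeta F_{\rho L})+\sum_b\Big(\zeta_bF_{\rho L}+\sum_ig_{i,b}^{\sigma_{i,b}}\Big),$$
where the extra index names the patch. A cell lies in at most six patches. Its norm is thus at most $NL\rho^{-6}+12NL\rho^{-21/4}\le NL\rho^{-5}$, which proves the claim.

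At $L=\rho$, Sobolev's inequality gives $|F_\rho|=O(N\rho^{-9/2})$ on $[\rho^4,T]$. Now (R3) and Lemma 4 give (5). ∎

### 5.6 From Clocks to a Prescribed Record

Call an infinite word *$\pi$-balanced* if, for each $v$, its first $s$ symbols contain $s\pi_v+O(1)$ copies of $v$. One such word lists the pairs $(v,a)$, $a\ge1$, in increasing order of $a/\pi_v$ and keeps the first coordinates.

**Theorem 2** *Let $P$ be irreducible, reversible and aperiodic, and let the $N$ routes be independent and stationary. Fix $\eta>0$ and a $\pi$-balanced word $w$. With probability tending to 1 as $N\to\infty$, some interleaving agrees with $w$ in its first $\lfloor\exp(N^{2-\eta})\rfloor$ symbols.*

*Proof.* We may assume $\eta<1$. Let $g$ be a large constant divisible by 8. Form $g$ teams of $N_0=\lfloor N/g\rfloor$ agents, and leave the others idle. Apply Lemma 7 to each team, with $\eta/2$ in place of $\eta$. The resulting horizon is much longer than we need.

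In *beat* $s$ of a team, each member with $\lfloor t_i(s)\rfloor>\lfloor t_i(s-1)\rfloor$ makes one step. Divide the beats into consecutive groups of four. Every agent moves in every group, so some beat of the group has at least $N_0/4$ steps. Call the first such beat *long*.

Place the long beat of group $m\ge0$ of team $a$ in time slot $a+gm$. Place the other beats of the group around it, in order, $g/8$ slots apart. Every positive slot then contains a long beat. No step occurs in an earlier slot, since beat 1 is empty and beat 2 is long.

Executing the slots in order, one beat at a time, gives an interleaving $w'$. Two steps of one agent are separated in $w'$ by at least $(g/8-1)N_0/4$ symbols.

At any moment, all teams but one are between beats. By (5), each prefix of $w'$ of length $s$ therefore contains $s\pi_v$ copies of $v$, up to an error of $2N_0$.

For every $v$ and $k$, move the $k$th occurrence of $v$ in $w'$ to the position of its $k$th occurrence in $w$. No symbol moves by more than $3N_0/\min_v\pi_v$. For $g$ large enough, this preserves the order of each agent's steps. The result is the required interleaving. ∎

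## 6 Examples

**Graphs with equal degrees.** Take two distinct connected non-bipartite graphs on $V$ that have the same degree at each vertex, and use stationary walks. By Theorem 2, both can produce the same record of length $\exp(N^{2-\eta})$ with probability $1-o(1)$. The worst-case error probabilities of any test then sum to at least $1-o(1)$. With Theorem 1, the number of observations needed to separate the two graphs is $\exp(N^{2+o(1)})$. This applies to any two distinct five-cycles on the sensors of the introduction.

**Coin tosses.** Take $N$ independent sequences of fair coin tosses. Almost surely, no interleaving equals the infinite word $HTHT\cdots$, since on that word our estimator returns the matrix that always changes state. By the two theorems, the longest attainable prefix has length $\exp(N^{2+o(1)})$ with probability tending to one.

**Directed graphs.** Reversibility cannot simply be dropped. Two agents on the directed triangle $1\to2\to3\to1$ can produce $123123\cdots$ by taking whole laps in turn. Two suitably placed agents on the reversed triangle produce the same word by alternating single steps.

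## 7 Conclusion

In this paper, we have shown that independent random routes determine a connected undirected network, however the detections are interleaved. An entropy bound limits the number of scales at which a scheduler can distort the counts to $N^{2+o(1)}$. For non-bipartite graphs and stationary walks, a multiscale construction shows that nearly this many scales can be distorted.

Several questions remain. We have not optimized the logarithmic factors or the dependence on the number of sensors. Our lower bound uses a scheduler that sees future steps, so it does not apply to ordinary traffic. It would also be of interest to determine exactly which features of a directed network survive every interleaving.
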